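\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\be}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\cf}{\mathcal F}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\te}{\vartheta}
\newcommand{\tte}{\Theta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\1}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Filtered least squares for fractional SDEs]{A filtered least squares procedure for stochastic differential equations with additive fractional noise: consistency without ergodicity}
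\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the drift parameter of a discretely observed equation with additive fractional noise by applying least squares to delayed and fractionally differenced residuals. The Hurst parameter $H\in(0,1)$ and the possibly degenerate noise matrix are unknown. We prove an almost sure error bound for every locally Lipschitz drift with a global solution. It yields strong consistency for non-gradient, multi-well, almost periodic and unstable drifts. For bounded Lipschitz drifts and fine enough sampling, the estimator is consistent once the squared distance between the drifts, accumulated along the path up to time $T$, outgrows $T^{|2H-1|}\log^2T$. No estimator can lower the exponent $|2H-1|$, even with continuous observations.
\end{abstract}

\maketitle

\section{Introduction}

This article deals with the estimation of $\te_0$ in the $\R^d$-valued stochastic differential equation (SDE)
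\begin{equation}\label{eq:sde}
Y_t=y_0+\int_0^t b(Y_s;\te_0)\,ds+\si B_t,\qquad t\ge0.
\end{equation}
The $m$ components of $B$ are independent fractional Brownian motions (fBm), that is, centred Gaussian processes starting at $0$ with $\be|B^i_t-B^i_s|^2=|t-s|^{2H}$. Both $H\in(0,1)$ and the $d\times m$ matrix $\si$ are unknown. We observe $Y$ at the times $t_k=k\al_n$, $0\le k\le n$, where $\al_n=\kappa n^{-\al}$ with $\al\in(0,1)$ and $\kappa>0$. We write $T_n=n\al_n$ and $\delta Y_{st}=Y_t-Y_s$, and $\|\si\|$ is the Hilbert--Schmidt norm.

For this sampling scheme, Neuenkirch and Tindel \cite{NT} introduced the zero squares estimator, which minimizes the absolute value of
\begin{equation}\label{eq:NT}
\widetilde Q_n(\te)=\frac1{n\al_n^2}\sum_{k=0}^{n-1}\Big(|\delta Y_{t_kt_{k+1}}-\al_nb(Y_{t_k};\te)|^2-\|\si\|^2\al_n^{2H}\Big).
\end{equation}
Their main theorem gives its strong consistency when $H>1/2$, $H$ and $\si$ are known, and the drift is a strictly contracting gradient field. In addition, the single number $\be|b(\overline Y;\te)|^2$, where $\overline Y$ has the stationary law, must identify $\te_0$, and the step must satisfy $\al<1/(4-4H)$ (see the statement in \cite[Theorem 2.1]{NS}). They asked whether the procedure can be adapted to $H<1/2$, and for identifiability criteria covering richer families of drifts.

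We answer both questions, and we also dispense with ergodicity. Some change of the statistic is unavoidable: for $H<1/2$ the zero squares estimator fails already for a linear drift, see Remark \ref{rk:zero}.

\smallskip

Our estimator is built in two steps. First, set
$$
V_n(p)=\sum_{0\le k<1/\al_n}|Y_{t_{k+2p}}-2Y_{t_{k+p}}+Y_{t_k}|^2,\qquad p=1,2,
$$
and let $\widehat H_n$ be a point of $\mathcal G_n=\{\frac1n,\dots,\frac{n-1}n\}$ closest to $\frac12\log_2(V_n(2)/V_n(1))$ (any point, if this is undefined). Second, for $K\in(0,1)$ put
$$
\la_n(K)=\max\big\{T_n^{-1},\ \al_n^{K\wedge\frac13}\big\},
$$
and define weights $w_j$ by
\begin{equation}\label{eq:w}
\sum_{j\ge0}w_jz^j=\al_n^{-\mu}\big(1-e^{-\la\al_n}z\big)^{\mu},\qquad \mu=K-\tfrac12,\quad\la=\la_n(K).
\end{equation}
Let $\ell=\lfloor\al_n^{-2/3}\rfloor$, $h=\ell\al_n$ and $N=\lfloor n/\ell\rfloor$. With the weights corresponding to $K=\widehat H_n$, we define
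\begin{equation}\label{eq:Q}
Q_n(\te)=\frac1h\sum_{i=0}^{N-1}\bigg|\sum_{k=i\ell}^{(i+1)\ell-1}\ \sum_{j=0}^kw_{k-j}\Big(\delta Y_{t_jt_{j+1}}-\al_nb(Y_{(t_j-h)^+};\te)\Big)\bigg|^2,
\end{equation}
and we let $\widehat\te_n$ be a measurable minimizer of $Q_n$ over the parameter set $\tte$. After filtering and summation over a block, the noise is close to a Brownian increment. The delay $h$ makes the drift term independent of that increment.

\smallskip

Our only standing assumption is the following.

\begin{hypothesis}\label{hyp:basic}
The set $\tte\subset\R^q$ is compact and contains $\te_0$, the function $b$ is Lipschitz on bounded subsets of $\R^d\times\tte$, and $\si\ne0$. Almost surely, the solution of \eqref{eq:sde} exists for all times.
\end{hypothesis}

Two functionals of the path take the place of the invariant measure. The first is the \emph{excitation}
$$
D_T(\te)=\int_0^T|b(Y_s;\te)-b(Y_s;\te_0)|^2\,ds.
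$$
The second measures the size of the coefficients along the path. Let $L_j,M_j\ge0$ be the smallest numbers such that, for all $x,y\in\{Y_s:\,j-1\le s\le j\}$ and $\te,\te'\in\tte$,
\begin{gather*}
|b(x;\te)-b(y;\te)|\le L_j|x-y|,\\
|b(x;\te)|\le M_j,\qquad |b(x;\te)-b(x;\te')|\le M_j|\te-\te'|.
\end{gather*}
We set
$$
\Lambda_j=(1+L_j)(1+M_j),\qquad S_T=\sum_{j=1}^{\lceil T\rceil}\Lambda_j^2\ \ge T.
$$
Finally, let $H_*=H\wedge(1-H)$ and $\la_n=\la_n(H)$. Note that $\la_n$ decays like a power of $n$.

\begin{theorem}\label{thm:main}
Let $H,\al\in(0,1)$ and suppose that Hypothesis \ref{hyp:basic} holds. There is a deterministic constant $c$ such that, almost surely, for all large $n$,
\begin{equation}\label{eq:main}
D_{T_n}(\widehat\te_n)\le c\,S_{T_n}\,\la_n^{2H_*}\log^2n.
\end{equation}
In particular, $\widehat\te_n\to\te_0$ almost surely on the event that
\begin{equation}\label{eq:excite}
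\lim_{n\to\infty}\ \inf_{|\te-\te_0|\ge\ep}\ \frac{D_{T_n}(\te)}{S_{T_n}\la_n^{2H_*}\log^2n}=\infty\qquad\text{for every }\ep>0.
\end{equation}
\end{theorem}

Condition \eqref{eq:excite} can be checked on the coefficients, for ergodic and non-ergodic equations alike. For the former we use a growth and dissipativity condition.

\begin{hypothesis}\label{hyp:diss}
Each $b(\cdot;\te)$ is of class $\mathcal C^1$. There are $c_0\ge0$ and $c_1,c_2,N_0>0$ such that, for all $x,y,\te,\te'$,
\begin{gather*}
\langle b(x;\te_0)-b(y;\te_0),x-y\rangle\le c_0-c_1|x-y|^2,\\
|b(x;\te)|+|\partial_xb(x;\te)|\le c_2(1+|x|^{N_0}),\\
|b(x;\te)-b(x;\te')|\le c_2(1+|x|^{N_0})|\te-\te'|.
\end{gather*}
\end{hypothesis}

\begin{theorem}\label{thm:cons}
Let $H,\al\in(0,1)$, let $\tte$ be compact and $\si\neq0$. Then $\widehat\te_n\to\te_0$ almost surely in each of the following cases.

\smallskip\noindent\emph{(A)} Hypothesis \ref{hyp:diss} holds with $c_0=0$, and $\be|b(\overline Y;\te)-b(\overline Y;\te_0)|^2>0$ for $\te\ne\te_0$.

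\smallskip\noindent\emph{(B)} Hypothesis \ref{hyp:diss} holds, $\si$ has rank $d$, and $b(\cdot;\te)\not\equiv b(\cdot;\te_0)$ for $\te\ne\te_0$.

\smallskip\noindent\emph{(C)} The function $b$ is bounded and Lipschitz, $\si$ has rank $d$, and for each $\te\ne\te_0$ there is $R>0$ with $\inf_y\sup_{|x-y|\le R}|b(x;\te)-b(x;\te_0)|>0$.

\smallskip\noindent\emph{(D)} We have $q=1$ and $b(x;\te)=\te f(x)$, where $f:\R^d\to\R^d$ is Lipschitz and $\liminf_{|x|\to\infty}|f(x)|>0$. The sign of $\te_0$ is arbitrary.

\smallskip\noindent
If moreover $b$ is affine in $\te$ and $\te_0$ is an interior point of $\tte$, then almost surely
\begin{equation}\label{eq:rate}
|\widehat\te_n-\te_0|=O\Big(\la_n^{\frac12\wedge(1-H)}(\log n)^{1\vee\frac1{2H}}\Big).
\end{equation}
\end{theorem}

In these four cases the excitation grows at least linearly. Much less is sufficient, and our last result determines the critical exponent.

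\begin{theorem}\label{thm:sharp}
\emph{(i)} Assume Hypothesis \ref{hyp:basic}, let $b$ be bounded and Lipschitz, and let $\al\ge\max\{\frac34,\frac1{1+H}\}$. Then, almost surely, for all large $n$,
$$
D_{T_n}(\widehat\te_n)\le c\,T_n^{|2H-1|}\log^2T_n.
$$
\emph{(ii)} For every $H\ne1/2$ there is a smooth, bounded and Lipschitz drift, with $d=m=2$, $\si=\mathrm{Id}$, $y_0=0$ and $\tte=[0,1]$, which has the following two properties. For some $c>0$ and every $\te_0$, almost surely, for all large $T$ and all $\te$,
$$
D_T(\te)\ge c\,|\te-\te_0|^2\,T^{|2H-1|}(\log T)^{-4}.
$$
Nevertheless, the laws of the whole path $(Y_t)_{t\ge0}$ for the different values of $\te_0$ are equivalent. Hence no estimator is consistent at two distinct parameter values, even if $H$ and $\si$ are known and $Y$ is observed continuously.
\end{theorem}

These results relate to earlier work as follows.

\smallskip\noindent
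(i) Case (A) contains the setting of \cite{NT}, apart from the noiseless case $\si=0$. Indeed, if $b(\overline Y;\te)=b(\overline Y;\te_0)$ almost surely, the two second moments agree. The restrictions on $H$ and $\al$, the gradient structure and the knowledge of $(H,\si)$ are all removed. Limit laws for \eqref{eq:NT} are studied in \cite{NS}. A trapezoidal variant for $H>1/4$, for many interacting particles on a fixed time interval, is treated in \cite{APS}.

\smallskip\noindent
(ii) The closest general result for one discretely observed path is due to Panloup, Tindel and Varvenne \cite{PTV}. It allows all $H$ and non-gradient drifts, and Haress and Richard \cite{HR} extend the method to unknown $H$ and $\si$. These estimators match empirical and simulated stationary laws. They therefore need a dissipative drift, and the laws being matched must identify the parameter. The continuous-time theories in \cite{Ch,HNZ,LNT} also concern ergodic equations. Theorem \ref{thm:main} assumes no ergodicity, and the identifiability condition in (B) is plainly necessary.

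\smallskip\noindent
(iii) The non-ergodic results known to us concern special models, such as the fractional Ornstein--Uhlenbeck process \cite{BEO,KMRS}, or scalar equations with drift $\te f(x)$ \cite{KMM,MRSS}. The discrete-time result of \cite{MRSS} admits multiplicative noise, but requires $H>1/2$ and a bounded $f$ with $\inf|f|>0$. We are not aware of an earlier counterpart of \eqref{eq:main}, or of the threshold $T^{|2H-1|}$, for $H\ne1/2$.

\smallskip\noindent
(iv) Several ingredients are borrowed. Pathwise excitation conditions come from regression with martingale difference noise \cite{LW,La}, where logarithmic excitation suffices. This matches the exponent $0$ at $H=1/2$. Transforming the noise into a Brownian motion underlies the likelihood methods, see \cite{TV}, and \cite{GY} for an approximate inversion from discrete data in a small noise regime. The filter \eqref{eq:w} is a tempered fractional difference \cite{Ho,MSPZ}. Delayed states are a classical choice of instrumental variables, see \cite{DRLW} for a recent use with correlated noise. The estimator $\widehat H_n$ follows \cite{IL}.

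\medskip

We add three comments on the scope of the results.

\smallskip\noindent
(a) For drifts that are periodic or almost periodic in $x$, such as $\te_1\sin x+\te_2\sin(\sqrt2x)$, the separation condition in (C) just says that different parameters give different drifts.

\smallskip\noindent
(b) For $\al$ as in Theorem \ref{thm:sharp}, the rate \eqref{eq:rate} is $T_n^{-(\frac12\wedge(1-H))}$ up to logarithms. This is the order obtained in \cite{PTV} for contracting drifts.

\smallskip\noindent
(c) Unlike \cite{PTV,HR}, we need the step to tend to zero. We prove no limit law, and we do not claim that the logarithmic factors or the dependence of $\la_n$ on $\al_n$ are optimal.

\medskip

As a simple example, take $d=m=2$, $\si=\mathrm{Id}$, $\tte=[-1,1]$ and $b(x;\te)=-x+\te Jx$, where $J$ is the rotation by $\pi/2$. The law of $\overline Y$ is an isotropic Gaussian, and a reflection shows that it is the same for $\te_0$ and $-\te_0$. Also $|b(x;\te)|=|b(x;-\te)|$. So the identifiability conditions of \cite{NT} and \cite{PTV} both fail for $\te_0\ne0$. Here $Q_n$ is a quadratic polynomial in $\te$, and its explicit minimizer is strongly consistent by case (A).

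\smallskip

Section \ref{sec:aux} collects facts on fBm, on the solution and on the filter. The three theorems are proved in Section \ref{sec:proofs}.

\section{Auxiliary Results}\label{sec:aux}

We abbreviate $\Delta=\al_n$ and $F=\si B$. In statements involving $n$, we write $T=T_n$, $S=S_{T_n}$ and $A=\sqrt{S\log n}$, and we take $n$ large. The letter $c$ stands for positive deterministic constants that depend only on the model and on $\al,\kappa$. The word \emph{eventually} means: almost surely, for all sufficiently large $n$.

\subsection{The Moving Average Representation}
We may assume, see \cite{MVN}, that $B_t=\gamma_H\int_\R\mathsf k_t(u)\,dW_u$ for $t\in\R$. Here $W$ is a two-sided Brownian motion in $\R^m$, $\gamma_H>0$, and
$$
\mathsf k_t(u)=\frac{(t-u)_+^{H-1/2}-(-u)_+^{H-1/2}}{\Gamma(H+1/2)}.
$$
With $\hat f(\omega)=\int e^{\ii\omega u}f(u)\,du$ and principal branches of the powers,
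\begin{equation}\label{eq:kernel}
\hat{\mathsf k}_t(\omega)=\frac{e^{\ii\omega t}-1}{\ii\omega}\,(\ii\omega)^{1/2-H}.
\end{equation}
Let $\cf_t$ be the completed $\si$-field generated by the increments of $W$ before $t$. Then $Y$ is adapted. A fixed measurable functional of $W_{j+\cdot}-W_j$, $j\in\N$, defines a stationary ergodic sequence.

As in \cite{Ha}, we split $B_{j+t}-B_j=\overline B^j_t+\widetilde B^j_t$ for $t\in[0,1]$, where
$$
\widetilde B^j_t=\frac{\gamma_H}{\Gamma(H+1/2)}\int_j^{j+t}(j+t-u)^{H-1/2}\,dW_u.
$$
Both parts are continuous, $\overline B^j$ is $\cf_j$-measurable, and $\widetilde B^j$ is independent of $\cf_j$. The Cameron--Martin space of each component of $\widetilde B^j$ contains $t^2,t^3,\dots$ By the Stone--Weierstrass theorem, $\widetilde B^j$ therefore has full support in the space $C_0([0,1];\R^m)$ of continuous paths starting at $0$. By independence, so does $B_{j+\cdot}-B_j$.

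We also use that every centred Gaussian vector $\zeta$ in a Euclidean space satisfies
\begin{equation}\label{eq:gauss}
\bp\big(\|\zeta\|^2>12\log n\cdot\be\|\zeta\|^2\big)\le\sqrt2\,n^{-3}.
\end{equation}
Indeed, diagonalizing the covariance and applying Jensen's inequality gives the bound $\be\exp(\|\zeta\|^2/(4\be\|\zeta\|^2))\le\sqrt2$.

\subsection{Regularity of the Drift along the Solution}
Call a continuous function $f:[0,\lceil T\rceil]\to\R^d$ \emph{$a$-regular} if $|f(0)|\le a$ and, for $1\le j\le\lceil T\rceil$ and $s,t\in[j-1,j]$,
$$
|f(t)|\le a\Lambda_j,\qquad|f(t)-f(s)|\le a\Lambda_j\sqrt{\log n}\,(|t-s|\vee\Delta)^H.
$$
We write $G_\te(t)=b(Y_t;\te)-b(Y_t;\te_0)$.

\begin{lemma}\label{lem:reg}
\emph{(i)} Eventually, $b(Y_\cdot;\te)$ and $G_\te$ are $c$-regular for all $\te\in\tte$. If $b$ is affine in $\te$ and $\te_0$ is an interior point, then $G_\te$ is $c|\te-\te_0|$-regular.

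\noindent\emph{(ii)} Let $f$ be $a$-regular and $r\ge\Delta$. Let $\phi,\psi$ be measurable functions on $[0,T]$ with $\phi(s),\psi(s)\in[(s-2)^+,s]$ and $|\phi-\psi|\le r$. Then
$$
\int_0^T|f(\phi(s))|^2ds\le ca^2S,\qquad\int_0^T|f(\phi(s))-f(\psi(s))|^2ds\le ca^2A^2r^{2H}.
$$
\end{lemma}

\begin{proof}
By scaling and Fernique's theorem, the variables $|\delta F_{t_kt_l}|/|t_l-t_k|^H$ and $\Delta^{-H}\sup_{s\in[t_k,t_{k+1}]}|\delta F_{t_ks}|$ have Gaussian tails, uniformly in $k,l,n$. Only $O(n^2)$ of them are needed to cover $[0,T+1]$. The Borel--Cantelli lemma shows that eventually
$$
|\delta F_{st}|\le c\sqrt{\log n}\,(|t-s|\vee\Delta)^H,\qquad s,t\in[0,T+1].
$$
Since $|\delta Y_{st}|\le M_j|t-s|+|\delta F_{st}|$ on $[j-1,j]$, the first claim follows. In the affine case, choose $\varrho>0$ such that the closed ball of radius $\varrho$ around $\te_0$ lies in $\tte$. Then $G_\te=\varrho^{-1}|\te-\te_0|\,G_{\te'}$ for some $\te'$ in this ball.

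For (ii), let $s\in[j-1,j]$ and cut the interval between $\phi(s)$ and $\psi(s)$ at the integers. The two integrands are bounded by $\Lambda_{j-2}^2+\Lambda_{j-1}^2+\Lambda_j^2$ times $ca^2$ and $ca^2r^{2H}\log n$, respectively, where $\Lambda_i=0$ for $i\le0$. Now sum over $j$.
\end{proof}

\subsection{Quadratic Variations of the Solution}

\begin{lemma}\label{lem:H}
Eventually, $|\widehat H_n-H|\le\Delta^{2/5}$.
\end{lemma}

\begin{proof}
Let $V_n^F(p)$ be defined like $V_n(p)$ with $F$ in place of $Y$. Its mean is $v_p=\lceil1/\Delta\rceil\,\|\si\|^2(4-4^H)(p\Delta)^{2H}$. The correlations of the second differences of fBm at lag $k$ are $O((1+k)^{2H-4})$. Hence $V_n^F(p)/v_p-1$ is an element of the second Wiener chaos with variance at most $c\Delta$. By the equivalence of moments in a fixed chaos and the Borel--Cantelli lemma, it is $o(\Delta^{2/5})$ almost surely.

By Lemma \ref{lem:reg}, the drift eventually contributes at most $c(\Lambda_1+\Lambda_2)\Delta^{1+H}\sqrt{\log n}$ to each second difference. Thus $|V_n(p)^{1/2}-V_n^F(p)^{1/2}|=O(v_p^{1/2}\Delta\sqrt{\log n})$ almost surely. It follows that $V_n(2)/V_n(1)=4^H+o(\Delta^{2/5})$. Rounding to $\mathcal G_n$ costs at most $1/n=o(\Delta^{2/5})$.
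\end{proof}

\subsection{Tempered Fractional Differences}
Let $\mathcal X$ be the space of sequences $x=(x_k)_{0\le k<N\ell}$ in $\R^d$, with inner product $\langle x,y\rangle=\Delta\sum_k\langle x_k,y_k\rangle$ and norm $\|\cdot\|$. Define the shift $\tau$ by $(\tau x)_0=0$ and $(\tau x)_k=x_{k-1}$, so that $\|\tau\|\le1$, and put $\nabla_j=I-\tau^j$.

Let $P$ be the orthogonal projection which replaces $x$ by its average on each block $\{i\ell,\dots,(i+1)\ell-1\}$. On one block, $\sum_k|x_k-(Px)_k|^2=\ell^{-1}\sum_{k<k'}|x_k-x_{k'}|^2$. Therefore
\begin{equation}\label{eq:P}
\|x-Px\|\le\max_{1\le p\le\ell}\|\nabla_px\|.
\end{equation}

For any $|\mu|<1/2$ and $\la\in[\Delta,1]$, let $w_j$ be the coefficients of the power series in \eqref{eq:w}. Set $s_p=w_0+\dots+w_p$ and $\Phi_\mu=\sum_jw_j\tau^j$. For fixed $\la$ we have $\Phi_{-\mu}\Phi_\mu=I$.

\begin{lemma}\label{lem:filter}
The following bounds hold uniformly in $\mu$ and $\la$, for $j,p\ge1$ with $t_p\le1$.

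\noindent\emph{(i)} $|w_j|\le c\Delta^{-\mu}j^{-1-\mu}$, $\ |w_{j+1}-w_j|\le c\Delta^{-\mu}j^{-2-\mu}$ and $|s_p|\le ct_p^{-\mu}$.

\noindent\emph{(ii)} If $\mu\le0$, then $\|\Phi_\mu\|\le c\la^\mu$. If $\mu\ge0$, then $\|\Phi_\mu\|\le c\Delta^{-\mu}$ and $\sum_{j>p}|w_j|\le ct_p^{-\mu}$.

\noindent\emph{(iii)} Let $\ep>0$ and $\ep\le\beta-\mu\le1-\ep$. If $\|\nabla_jx\|\le C_0t_j^\beta$ for all $j\ge1$, then
$$
\|\nabla_p\Phi_\mu x\|\le c_\ep C_0\,t_p^{\beta-\mu}.
$$
\end{lemma}

\begin{proof}
Write $w_j=\Delta^{-\mu}\rho^j\pi_j$, where $\rho=e^{-\la\Delta}$ and $\pi_j=(-1)^j\binom\mu j$. We have
$$
\Pi_j:=\sum_{i=0}^j\pi_i=\prod_{i=1}^j\Big(1-\frac\mu i\Big),\qquad\pi_j=-\frac\mu j\,\Pi_{j-1},\qquad\pi_{j+1}-\pi_j=-\frac{1+\mu}{j+1}\,\pi_j,
$$
and $0<\Pi_j\le c(j+1)^{-\mu}$. Together with $\rho^j(1-\rho)\le1/j$, this gives the first two bounds in (i). The third one follows from
$$
|s_p-\Delta^{-\mu}\Pi_p|\le\Delta^{-\mu}\sum_{j=1}^p|\pi_j|\,j\la\Delta\le c\la t_p^{1-\mu}.
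$$

If $\mu\le0$, the $w_j$ are nonnegative and their sum is $((1-\rho)/\Delta)^\mu\le(\la/2)^\mu$. If $\mu\ge0$, then $\pi_j\le0$ for $j\ge1$, so that $\sum_{j>p}|\pi_j|\le\Pi_p$ for every $p\ge0$. This proves (ii).

For (iii), expand $\sum_jw_j\tau^j\nabla_px$, using $\tau^j=I-\nabla_j$ for $j\le p$ and $\tau^j\nabla_p=\nabla_{j+p}-\nabla_j$ for $j>p$. Since $\sum|w_j|<\infty$, we may rearrange the terms and obtain
$$
\nabla_p\Phi_\mu x=s_p\nabla_px-\sum_{j=1}^pw_j\nabla_p\nabla_jx-\sum_{j=p+1}^{2p}w_j\nabla_jx+\sum_{j>2p}(w_{j-p}-w_j)\nabla_jx.
$$
By (i) and $\|\nabla_p\|\le2$, the norm of the right-hand side is at most
\[
cC_0\Delta^{\beta-\mu}\Big(p^{\beta-\mu}+\sum_{j=1}^{2p}j^{\beta-\mu-1}+p\sum_{j>2p}j^{\beta-\mu-2}\Big)\le c_\ep C_0t_p^{\beta-\mu}.\qedhere
\]
\end{proof}

\subsection{Dissipative Equations}
This subsection is needed only for cases (A) and (B).

\begin{proposition}\label{prop:diss}
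Let Hypothesis \ref{hyp:diss} hold.

\noindent\emph{(i)} The solution is global. For every $p\ge1$ there is a deterministic $c_p$ such that $\limsup_{J\to\infty}J^{-1}\sum_{j=1}^J\sup_{[j-1,j]}|Y|^p\le c_p$ almost surely. In particular $\limsup_{T\to\infty}S_T/T\le c$.

\noindent\emph{(ii)} If $c_0=0$, there is a stationary solution, and its marginal $\overline Y$ has all moments. For every $f\in\mathcal C^1(\R^d)$ with $f$ and $\partial_xf$ of polynomial growth, $T^{-1}\int_0^Tf(Y_s)\,ds\to\be f(\overline Y)$ almost surely.
\end{proposition}

\begin{proof}
Part (ii) is proved in \cite[Section 2]{NT}, on the basis of \cite{GKN}. For (i) we use the usual comparison \cite{Ha,GKN} with $U_t=\int_{-\infty}^te^{s-t}\delta F_{st}\,ds$, the stationary solution of $dU=-U\,dt+dF$. The difference $V=Y-U$ satisfies
$$
\frac d{dt}|V_t|^2\le2c_0-c_1|V_t|^2+c_1^{-1}|b(U_t;\te_0)+U_t|^2.
$$
Hence there is no explosion, and
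$$
|Y_t|\le|V_0|e^{-c_1t/2}+|U_t|+\Big(\int_{-\infty}^te^{c_1(s-t)}\big(2c_0+c_1^{-1}|b(U_s;\te_0)+U_s|^2\big)ds\Big)^{1/2}.
$$
The suprema of the last two terms over $[j-1,j]$ form a stationary ergodic sequence with all moments. Birkhoff's theorem gives the claim.
\end{proof}

\section{Proof of Theorems \ref{thm:main}, \ref{thm:cons} and \ref{thm:sharp}}\label{sec:proofs}

Call $K\in\mathcal G_n$ \emph{admissible} if $|K-H|\le\Delta^{2/5}$. By Lemma \ref{lem:H}, $\widehat H_n$ is eventually admissible. We therefore fix a deterministic admissible $K$, and prove bounds which eventually hold for all such $K$ at once. Let $\mu=K-\frac12$, $\la=\la_n(K)$ and $\Phi=\Phi_\mu$. For large $n$,
\begin{equation}\label{eq:KH}
\tfrac12\le r^{K-H}\le2\quad\text{for }r\in[\Delta,n],\qquad\tfrac12\la_n\le\la\le2\la_n.
\end{equation}
So $K$ may be replaced by $H$ in the exponents below. The definitions of $h$ and $\la$ also give
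\begin{equation}\label{eq:scales}
\Delta\le h\le\la\le1,\qquad\Delta/h^2\le4\la,\qquad\Delta^H\le2\la,\qquad S\la\ge T\la\ge1.
\end{equation}

Put $f_0(t)=b(Y_t;\te_0)$ and define elements of $\mathcal X$ by
\begin{gather*}
\dot F_k=\frac{\delta F_{t_kt_{k+1}}}\Delta,\qquad g_k(\te)=G_\te((t_k-h)^+),\\
u_k=\frac1\Delta\int_{t_k}^{t_{k+1}}f_0(s)\,ds-f_0((t_k-h)^+).
\end{gather*}
Let $\xi\in\mathcal X$ be equal to $\gamma_H\si(W_{(i+1)h}-W_{ih})/h$ on the $i$-th block. Finally, set
$$
\zeta=P\Phi\dot F-\xi,\qquad x(\te)=P\Phi g(\te).
$$
The $j$-th residual in \eqref{eq:Q} is $\Delta(\dot F_j+u_j-g_j(\te))$. Thus, when $\widehat H_n=K$,
\begin{equation}\label{eq:dec}
Q_n(\te)=\|\xi+\zeta+P\Phi u-x(\te)\|^2,\qquad x(\te_0)=0.
\end{equation}
The next three lemmas deal with $\zeta$, $u$ and $\xi$ in turn. A fourth one recovers $D_T(\te)$ from $x(\te)$.

\begin{lemma}\label{lem:white}
Eventually, $\|\zeta\|^2\le cT\la\log^2n$ for all admissible $K$.
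\end{lemma}

\begin{proof}
The vector $\zeta$ is centred Gaussian, and there are at most $n$ admissible values. By \eqref{eq:gauss} and $T\la\ge1$, it suffices to show that $\be\|\zeta\|^2\le c(T\la+\log n)$.

Extend $\dot F_k$ to negative $k$ and write $\Phi\dot F=z-z^-$, where
$$
z_k=\sum_{j\ge0}w_j\dot F_{k-j},\qquad z_k^-=\sum_{j>k}w_j\dot F_{k-j}.
$$
Summation by parts gives $z_k^-=\Delta^{-1}\sum_{i\ge1}(w_{k+i+1}-w_{k+i})F_{-t_i}$. By Lemma \ref{lem:filter}(i) and \eqref{eq:KH},
$$
(\be|z_k^-|^2)^{1/2}\le c\Delta^{H-1-\mu}\sum_{i\ge1}(k+i)^{H-2-\mu}\le ct_{k+1}^{H-1-\mu}\le ct_{k+1}^{-1/2}.
$$
Hence $\be\|Pz^-\|^2\le c\log n$.

On the $i$-th block, $Pz$ equals $h^{-1}\sum_jw_j(F_{(i+1)h-t_j}-F_{ih-t_j})$. Set
$$
Z(\omega)=\frac{1-e^{-\Delta(\la+\ii\omega)}}\Delta,\qquad\Psi(\omega)=\Big(\frac{Z(\omega)}{\ii\omega}\Big)^{H-1/2},\qquad\phi(\omega)=\frac{|e^{\ii\omega h}-1|^2}{h^2\omega^2}.
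$$
Then $\sum_jw_je^{-\ii\omega t_j}=Z^\mu$, $\operatorname{Re}Z>0$, $\la/2\le|Z|\le2/\Delta$ and $\phi\le\min\{1,4/(h\omega)^2\}$. By \eqref{eq:kernel} and Plancherel's identity,
$$
\be\|Pz-\xi\|^2\le cT\int_\R\phi\,|Z^{K-H}\Psi-1|^2\,d\omega.
$$
We have $|Z^{K-H}-1|\le c\Delta^{2/5}\log n$ and $\int\phi\le c/h$. Since $\Delta^{4/5}h^{-1}\log^2n\le c\la$, it remains to prove $\int\phi|\Psi-1|^2\le c\la$. We split the integral into three ranges.

For $|\omega|\le4\la$ we have $\la/2\le|Z|\le5\la$. So $|\Psi|^2\le c(\la/|\omega|)^{2H-1}$, and this range contributes at most $c\la$ because $2H-1<1$.

For $4\la<|\omega|\le1/(4\Delta)$, Taylor's formula gives
$$
\Big|\frac{Z}{\ii\omega}-1\Big|\le\frac\la{|\omega|}+\Delta|\omega|\le\frac12.
$$
Thus $|\Psi-1|\le c(\la/|\omega|+\Delta|\omega|)$, and the contribution is at most $c(\la+\Delta/h^2)$.

For $|\omega|>1/(4\Delta)$, the substitution $v=\Delta\omega$ bounds the contribution by
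$$
\frac{c\Delta}{h^2}\int_{|v|>1/4}\Big(v^{-2}+|v|^{-1-2H}|1-\rho e^{-\ii v}|^{2H-1}\Big)dv,\qquad\rho=e^{-\la\Delta}\ge e^{-1}.
$$
This integral is bounded uniformly in $\rho$, since $\sqrt\rho\,|1-e^{-\ii v}|\le|1-\rho e^{-\ii v}|\le2$ and $H>0$. We conclude by \eqref{eq:scales}.
\end{proof}

\begin{lemma}\label{lem:drift}
\emph{(i)} Let $f$ be $a$-regular, $v\in\{0,h\}$ and $y_k=f((t_k-v)^+)-f(0)$. Let $\bar y\in\mathcal X$ be the constant sequence $f(0)$. Then, for $t_p\le1$,
$$
\|\nabla_p\Phi y\|\le caA\,t_p^{1/2},\qquad\|\nabla_p\Phi\bar y\|\le ca\,t_p^{1-H}.
$$
\emph{(ii)} Eventually, $\|\Phi u\|\le cA\la^{1/2}$ for all admissible $K$.
\end{lemma}

\begin{proof}
We have $(\nabla_jy)_k=f((t_k-v)^+)-f((t_k-v-t_j)^+)$ for all $k$. Lemma \ref{lem:reg}(ii) gives $\|\nabla_jy\|\le caAt_j^H$ when $t_j\le1$. The same bound holds when $t_j>1$, because $\|\nabla_jy\|\le2\|y\|\le ca\sqrt S$. Also $\|\nabla_j\bar y\|\le at_j^{1/2}$. Part (i) follows from Lemma \ref{lem:filter}(iii), with $\beta=H$ and $\beta=1/2$, and from \eqref{eq:KH}.

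For (ii), write $u=r+\nabla_\ell y$, where $y_k=f_0(t_k)-f_0(0)$ and
$$
r_k=\frac1\Delta\int_{t_k}^{t_{k+1}}(f_0(s)-f_0(t_k))\,ds.
$$
By (i), $\|\Phi\nabla_\ell y\|\le cAh^{1/2}\le cA\la^{1/2}$. Lemma \ref{lem:reg} gives $\|r\|\le cA\Delta^H$. So Lemma \ref{lem:filter}(ii), \eqref{eq:KH} and \eqref{eq:scales} yield
\[
\|\Phi r\|\le cA\Delta^H\max\{\Delta^{1/2-H},\la^{-1/2}\}\le cA\la^{1/2}.\qedhere
\]
\end{proof}

The following estimate is the reason for the delay in \eqref{eq:Q}. It requires no integrability of $Y$.

\begin{lemma}\label{lem:mart}
Eventually, for all admissible $K$ and all $\te\in\tte$,
$$
\langle x(\te),\xi\rangle\le\tfrac14\|x(\te)\|^2+cS\la\log n.
$$
\end{lemma}

\begin{proof}
Let $x^{(i)}(\te)$ be the value of $x(\te)$ on the $i$-th block. It involves only the $g_k(\te)$ with $k<(i+1)\ell$, and so it is $\cf_{ih}$-measurable. Moreover,
$$
\langle x(\te),\xi\rangle=\gamma_H\sum_i\langle x^{(i)}(\te),\si(W_{(i+1)h}-W_{ih})\rangle,\qquad\|x(\te)\|^2=h\sum_i|x^{(i)}(\te)|^2.
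$$
Put $\nu=(4\gamma_H^2\|\si\|^2)^{-1}$. Conditioning successively on the $\cf_{ih}$ gives
$$
\be\exp\Big(\nu\big(\langle x(\te),\xi\rangle-\tfrac18\|x(\te)\|^2\big)\Big)\le1.
$$
Let $\tte_n\subset\tte$ be an $n^{-2}$-net with $O(n^{2q})$ points. By Markov's inequality and the Borel--Cantelli lemma, eventually
$$
\langle x(\te'),\xi\rangle\le\tfrac18\|x(\te')\|^2+c\log n
$$
for all $\te'\in\tte_n$ and all admissible $K$.

Given $\te\in\tte$, choose $\te'\in\tte_n$ within distance $n^{-2}$. We have $\|g(\te)-g(\te')\|\le c\sqrt S\,n^{-2}$ and $\|\Phi\|\le c\Delta^{-1/2}\le c\sqrt n$. Hence $\|x(\te)-x(\te')\|\le c\sqrt S\,n^{-3/2}$. By \eqref{eq:gauss}, eventually $\|\xi\|^2\le cN\log n\le n$. Therefore
$$
\langle x(\te),\xi\rangle\le\tfrac14\|x(\te)\|^2+c\log n+cS/n.
$$
The claim follows from $S\la\ge1$ and $\la\ge1/n$.
\end{proof}

We now invert the filter. When $H>1/2$ the loss occurs at low frequencies, and it is limited by the tempering. When $H<1/2$ it occurs at high frequencies, and it is limited by the regularity of the path.

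\begin{lemma}\label{lem:inv}
Let $G$ be $a$-regular, $g_k=G((t_k-h)^+)$ and $\Xi=\|P\Phi g\|+aA\la^{1/2}$. If $K\ge1/2$, then
\begin{equation}\label{eq:inv1}
\|G\|_{L^2[0,T]}\le c\la^{1/2-H}\,\Xi.
\end{equation}
If $K<1/2$, then for every $r\in[\la,1]$,
\begin{equation}\label{eq:inv2}
\|G\|_{L^2[0,T]}\le c\big(r^{H-1/2}\,\Xi+aA\,r^H\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $y=\Phi g$. Lemma \ref{lem:drift}(i) gives
\begin{equation}\label{eq:ny}
\|\nabla_py\|\le ca\big(At_p^{1/2}+t_p^{1-H}\big),\qquad t_p\le1.
\end{equation}
By \eqref{eq:P}, $h\le\la$ and $A\la^{1/2}\ge1$, we deduce $\|y\|\le c\,\Xi$.

Next, $G((t_k-2h)^+)$ equals $g_k$ for $k<\ell$ and $g_{k-\ell}$ for $\ell\le k<n$. All these indices are below $N\ell$. Comparing $G(s)$ with $G((t_k-2h)^+)$ on $[t_k,t_{k+1})$ by means of Lemma \ref{lem:reg}(ii), we get
\begin{equation}\label{eq:Gg}
\|G\|_{L^2[0,T]}\le\sqrt2\,\|g\|+caAh^H.
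\end{equation}

If $K\ge1/2$, then $\|g\|=\|\Phi_{-\mu}y\|\le c\la^{1/2-H}\Xi$ by Lemma \ref{lem:filter}(ii). Also $h^H\le c\la^K\le c\la^{1-K}\le c\la^{1-H}$. This proves \eqref{eq:inv1}.

If $K<1/2$, let $w_j'$ and $s_p'$ be the weights of $\Phi_{-\mu}$ and their partial sums. Take $p=\lfloor r/\Delta\rfloor$, so that $r/2\le t_p\le r$. Then
$$
g=s_p'y+\sum_{j>p}w_j'\tau^jy-\sum_{j=1}^pw_j'\nabla_jy.
$$
By Lemma \ref{lem:filter}, the first two terms have norm at most $ct_p^\mu\|y\|\le cr^{H-1/2}\Xi$. Since $|w_j'|\le cj^{-1}t_j^{H-1/2}$, \eqref{eq:ny} bounds the last term by
$$
ca\sum_{j=1}^pj^{-1}\big(At_j^H+t_j^{1/2}\big)\le ca\big(Ar^H+r^{1/2}\big)\le caAr^H.
$$
Here we used $r^{1/2}\le r^K\le2r^H$. Together with \eqref{eq:Gg} and $h\le r$, this proves \eqref{eq:inv2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $K=\widehat H_n$ and $x=x(\widehat\te_n)$. By \eqref{eq:dec}, the inequality $Q_n(\widehat\te_n)\le Q_n(\te_0)$ implies
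$$
\|x\|^2\le2\langle x,\xi\rangle+2\langle x,\zeta+P\Phi u\rangle\le2\langle x,\xi\rangle+\tfrac14\|x\|^2+4\|\zeta+P\Phi u\|^2.
$$
Lemmas \ref{lem:white}--\ref{lem:mart} show that eventually $\|x\|^2\le cS\la\log^2n$. Apply Lemma \ref{lem:inv} to $G=G_{\widehat\te_n}$, which is $a$-regular for some $a\le c$. Then
\begin{equation}\label{eq:Xi}
\Xi\le c\sqrt{S\la}\,\log n.
\end{equation}
If $K\ge1/2$, \eqref{eq:inv1} gives $D_T(\widehat\te_n)\le cS\la^{2-2H}\log^2n$. If $K<1/2$, \eqref{eq:inv2} with $r=\la$ gives $D_T(\widehat\te_n)\le cS\la^{2H}\log^2n$. In both cases \eqref{eq:main} follows from \eqref{eq:KH}. On the event \eqref{eq:excite}, this bound rules out $|\widehat\te_n-\te_0|\ge\ep$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Hypothesis \ref{hyp:basic} holds in all four cases. We will show that for each $\te\ne\te_0$ there is a deterministic $\eta(\te)>0$ with
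\begin{equation}\label{eq:point}
\liminf_{T\to\infty}D_T(\te)/S_T\ge\eta(\te)\qquad\text{a.s.}
\end{equation}
The function $\te\mapsto(D_T(\te)/S_T)^{1/2}$ is $1$-Lipschitz. By compactness, \eqref{eq:point} therefore implies
\begin{equation}\label{eq:unif}
\liminf_{T\to\infty}\ \inf_{|\te-\te_0|\ge\ep}D_T(\te)/S_T>0\quad\text{a.s., for every }\ep>0.
\end{equation}
This gives \eqref{eq:excite}, and thus strong consistency.

\smallskip\noindent\emph{Case (A).} Here \eqref{eq:point} is immediate from Proposition \ref{prop:diss}.

\smallskip\noindent\emph{Cases (B) and (C).} We have $\limsup S_T/T\le c$. Fix $\te\ne\te_0$. There are $\ep\in(0,1)$, $R>0$ and a countable set $\mathcal Z\subset\R^d$, all deterministic, with three properties:
\begin{itemize}
\item $|b(x;\te)-b(x;\te_0)|\ge\ep$ whenever $|x-z|\le\ep$ for some $z\in\mathcal Z$;
\item $b(\cdot;\te_0)$ is bounded and Lipschitz on the ball of radius $R+1$ around $z$, uniformly in $z\in\mathcal Z$;
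\item almost surely, the integers $j$ for which $|Y_j-z|\le R$ for some $z\in\mathcal Z$ have lower density at least $3/4$.
\end{itemize}
In case (B), let $\mathcal Z$ consist of one point where the two drifts differ, and use Proposition \ref{prop:diss}(i). In case (C), use the separation condition to pick a point near each element of $\mathbb Z^d$, and enlarge $R$.

Choose a compact set $\mathcal K\subset C_0([0,1];\R^d)$ with $\bp(\si\overline B^0\in\mathcal K)\ge3/4$. Call $j$ good if $\si\overline B^j\in\mathcal K$ and $|Y_j-z|\le R$ for some $z\in\mathcal Z$. This event belongs to $\cf_j$. By the ergodic theorem, the good indices have lower density at least $1/2$.

For a good $j$, take the first such $z$ in a fixed enumeration. Let $\psi$ move linearly from $Y_j$ to $z$ on $[0,\frac12]$ and stay at $z$ on $[\frac12,1]$. The control
$$
v_t=\psi_t-\psi_0-\int_0^tb(\psi_s;\te_0)\,ds
$$
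is $\cf_j$-measurable, and its Lipschitz constant has a deterministic bound. Gronwall's lemma, applied up to the exit time from the ball of radius $R+1$ around $z$, provides a deterministic $\ep'>0$ such that
$$
\|\si\widetilde B^j-(v-\si\overline B^j)\|_\infty<\ep'\quad\Longrightarrow\quad\sup_{0\le t\le1}|Y_{j+t}-\psi_t|\le\ep.
$$
The path $v-\si\overline B^j$ lies in a deterministic compact set. The process $\si\widetilde B^j$ is independent of $\cf_j$, and it has full support because $\si$ has rank $d$. Cover the compact set by finitely many balls of radius $\ep'/2$. This shows that, for some deterministic $p_0>0$, the event
$$
E_j=\Big\{\int_j^{j+1}|G_\te(s)|^2\,ds\ge\ep^2/2\Big\}\in\cf_{j+1}
$$
satisfies $\bp(E_j\,|\,\cf_j)\ge p_0$ whenever $j$ is good. The strong law for the bounded martingale differences $\1_{E_j}-\bp(E_j\,|\,\cf_j)$ gives $\liminf D_T(\te)/T\ge p_0\ep^2/4$. This proves \eqref{eq:point}.

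\smallskip\noindent\emph{Case (D).} Let $I_T=\int_0^T|f(Y_s)|^2ds$, so that $D_T(\te)=|\te-\te_0|^2I_T$. We have $L_j\le c$. For $j\ge2$ and $s\in[j-2,j-1]$, Gronwall's lemma gives
$$
M_j\le c\Big(|f(Y_s)|+\sup_{t,t'\in[j-2,j]}|\delta F_{tt'}|\Big).
$$
Square this, integrate in $s$ and sum over $j$. By the ergodic theorem, almost surely $S_T\le c(I_T+T)$ for large $T$. It remains to bound $I_T/T$ from below.

Choose $\ep,R>0$ with $|f(x)|\ge\ep$ for $|x|>R$, and suppose that $I_{j+1}-I_j<\ep^2/3$. Then there are $s\in[j,j+\frac13]$ and $t\in[j+\frac23,j+1]$ with $|Y_s|,|Y_t|\le R$. Equation \eqref{eq:sde} yields $|\delta F_{st}|\le2R+|\te_0|\ep$. However, the event that this last inequality fails for all $s,t$ in these two intervals has a probability $p_0>0$, since $B_{j+\cdot}-B_j$ has full support and $\si\ne0$. The ergodic theorem gives $\liminf I_T/T\ge p_0\ep^2/3$, and \eqref{eq:point} follows.

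\smallskip\noindent\emph{The rate.} If $b$ is affine in $\te$, then $D_T(\te)$ is a quadratic form in $\te-\te_0$. Since $\te_0$ is interior, \eqref{eq:unif} gives an $\eta>0$ such that eventually $D_{T_n}(\te)\ge\eta^2S|\te-\te_0|^2$ for all $\te$. For $H\ge1/2$, \eqref{eq:rate} now follows from \eqref{eq:main}.

For $H<1/2$, eventually $\widehat H_n<1/2$. We use \eqref{eq:inv2} and \eqref{eq:Xi} with $a=c|\widehat\te_n-\te_0|$, as Lemma \ref{lem:reg}(i) allows, and with $r=(\log n)^{-1/H}$. After division by $\sqrt S$ we obtain
$$
\eta\,|\widehat\te_n-\te_0|\le c\la_n^{1/2}(\log n)^{\frac1{2H}}+c\,|\widehat\te_n-\te_0|\,(\log n)^{-1/2}.
$$
For large $n$ the last term is absorbed into the left-hand side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In (i) we have $S_{T_n}\le cT_n$, $\la_n\le c/T_n$ and $\log n\le c\log T_n$. Since $1-2H_*=|2H-1|$, the claim follows from \eqref{eq:main}.

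For (ii), take a smooth $\chi:\R\to[0,1]$ which is supported in $(1,2)$ and equal to $1$ on $[\frac54,\frac74]$. For $j\ge1$ put $\ep_j=2^{-jH_*}j^{-2}$ and
$$
\psi_j(x)=\begin{cases}\ep_j\,\chi(2^{-j}x),&H>1/2,\\ \ep_j\,\chi(2^{-j}x)\sin(x/\ep_j),&H<1/2.\end{cases}
$$
The supports are disjoint, and $\psi=\sum_j\psi_j$ is smooth, bounded and Lipschitz. Let $b(x;\te)=(1,\te\psi(x_1))$. The solution is
$$
Y_t^1=X_t:=t+B_t^1,\qquad Y_t^2=\te_0\int_0^t\psi(X_s)\,ds+B_t^2.
$$
Almost surely $X_t/t\to1$. So for all large $j$ we have $\psi_j(X_t)=0$ when $t>2^{j+2}$, and $\chi(2^{-j}X_t)=1$ on $J_j=[\frac752^j,\frac852^j]$.

\smallskip\noindent\emph{Step 1: the excitation.} Since $\ep_j\le1$,
$$
\be\Big|\int_{J_j}e^{2\ii X_t/\ep_j}\,dt\Big|^2\le\int_{J_j}\int_{J_j}e^{-2|t-s|^{2H}}ds\,dt\le c2^j.
$$
By the Borel--Cantelli lemma, the average of $\sin^2(X_t/\ep_j)$ over $J_j$ tends to $1/2$ almost surely. For both ranges of $H$ and all large $j$, it follows that
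$$
\int_{J_j}\psi(X_t)^2\,dt\ge c2^j\ep_j^2=c\,2^{j|2H-1|}j^{-4}.
$$
Choosing $j$ with $2^{j+1}\le T<2^{j+2}$ gives the lower bound on $D_T$.

\smallskip\noindent\emph{Step 2: a Sobolev estimate.} For bounded functions $f$ with compact support, set $\|f\|_*^2=\int|\hat f(\omega)|^2|\omega|^{2H-1}d\omega$. The classical formulas for this homogeneous Sobolev norm read
$$
\|f\|_*^2=\begin{cases}\displaystyle c\int_0^\infty\|f(\cdot+r)-f\|_{L^2}^2\,r^{-2H}\,dr,&H>1/2,\\[3mm]\displaystyle c\iint f(t)\overline{f(s)}\,|t-s|^{-2H}\,ds\,dt,&H<1/2.\end{cases}
$$
We claim that $f_j(t)=\psi_j(X_t)\1_{[0,2^{j+2}]}(t)$ satisfies
\begin{equation}\label{eq:sob}
(\be\|f_j\|_*^2)^{1/2}\le cj^{-2}.
\end{equation}

Let $H>1/2$. For $r\le2^j$, treating the two ends of $[0,2^{j+2}]$ separately, we find
$$
\be\|f_j(\cdot+r)-f_j\|_{L^2}^2\le c\ep_j^2\big(r+2^{-j}(r^2+r^{2H})\big)\le c\ep_j^2r.
$$
For $r>2^j$ the left-hand side is at most $c\ep_j^22^j$. Hence $\be\|f_j\|_*^2\le c\ep_j^22^{j(2-2H)}=cj^{-4}$.

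Let $H<1/2$. For $u\in\R$, the function $e_u(t)=e^{\ii uX_t}\1_{[0,2^{j+2}]}(t)$ satisfies
$$
\be\|e_u\|_*^2\le c2^j\int_0^{2^{j+2}}e^{-u^2r^{2H}/2}\,r^{-2H}\,dr\le c\min\big\{2^j|u|^{2-1/H},\,4^j\big\}.
$$
Write $\chi(x)=\int e^{\ii vx}\phi(v)\,dv$ with a Schwartz function $\phi$. Then
$$
f_j=\frac{\ep_j}{2\ii}\int\phi(v)\big(e_{2^{-j}v+1/\ep_j}-e_{2^{-j}v-1/\ep_j}\big)\,dv.
$$
For $|v|\le2^{j-1}$, both frequencies have modulus at least $1/(2\ep_j)$. Moreover $\int_{|v|>2^{j-1}}|\phi|\le c2^{-j}$. Minkowski's inequality gives
$$
(\be\|f_j\|_*^2)^{1/2}\le c\big(2^{j/2}\ep_j^{1/(2H)}+\ep_j\big)=c\big(j^{-1/H}+\ep_j\big)\le cj^{-2}.
$$
This proves \eqref{eq:sob}.

\smallskip\noindent\emph{Step 3: equivalence of the laws.} Almost surely, $\tilde f_j=\psi_j(X_\cdot)\1_{[0,\infty)}$ equals $f_j$ for all large $j$. Each of the remaining $\tilde f_j$ has compact support and is H\"older continuous of every order below $H$, so its norm is finite. By \eqref{eq:sob}, $\sum_j\|\tilde f_j\|_*<\infty$ almost surely.

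Let $\varphi_j$ be the real function whose Fourier transform is that of $\tilde f_j$ multiplied by $(-\ii\omega)^{H-1/2}$. Then $\|\varphi_j\|_{L^2}=c\|\tilde f_j\|_*$, and \eqref{eq:kernel} gives $\int_0^t\tilde f_j=\int\mathsf k_t\varphi_j$. Thus $\varphi=\sum_j\varphi_j$ belongs to $L^2(\R)$, and
$$
Y_t^2=\int_\R\mathsf k_t(u)\big(\gamma_H\,dW_u^2+\te_0\varphi(u)\,du\big),\qquad t\ge0.
$$
The function $\varphi$ depends only on $X$, which is independent of $W^2$. By the Cameron--Martin theorem, the conditional law of $Y^2$ given $X$ is almost surely equivalent to the law of $B^2$. So for every $\te_0$, the law of $Y$ is equivalent to that of $(X,B^2)$. Limits in probability agree under equivalent measures, which excludes consistency at two distinct points.
\end{proof}

\begin{remark}\label{rk:zero}
The first version of \cite{NT} leaves open whether the zero squares estimator is consistent for the fractional Ornstein--Uhlenbeck process with $H<1/2$. It is not, whatever $\al\in(0,1)$ is. The obstruction is a term of order $\al_n^{2H-1}$, which is also noted in \cite{APS} for particle systems.

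Let $d=m=1$, $\si=1$, $b(x;\te)=\te x$, $\tte=[\te_-,\te_+]\subset(-\infty,0)$ and $\te_0<\te_+$. All moments of $Y_t$ are bounded in $t$. Write $\delta_k$ for the increment over $[t_k,t_{k+1}]$, and set
$$
I_k=\int_{t_k}^{t_{k+1}}Y_s\,ds,\qquad J_k=\int_{t_k}^{t_{k+1}}\Big(B_s-\frac{B_{t_k}+B_{t_{k+1}}}2\Big)ds.
$$
Then $|\delta_kY|^2-|\delta_kB|^2=2\te_0I_k\delta_kY-\te_0^2I_k^2$. Also $I_k=\frac\Delta2(Y_{t_k}+Y_{t_{k+1}})+J_k+O(\Delta^2)$ in every $L^p(\bp)$. Summing over $k$ gives, in $L^1(\bp)$,
$$
\sum_k\big(|\delta_kY|^2-|\delta_kB|^2\big)=2\te_0\sum_kJ_k\delta_kB+O(\Delta+n\Delta^2).
$$
The covariance of fBm gives $\be[J_k\delta_kB]=0$. By scaling and the ergodic theorem, and since $H<1/2$, the right-hand side is $o_{\bp}(n\Delta^{1+2H})$. Now expand \eqref{eq:NT} and use $2\sum_kY_{t_k}\delta_kY=Y_T^2-y_0^2-\sum_k|\delta_kY|^2$. Uniformly in $\te$, we find
$$
\Delta^{1-2H}\widetilde Q_n(\te)=\te+R_n+o_{\bp}(1),\qquad R_n=\frac1T\sum_{k=0}^{n-1}\big(\Delta^{-2H}|\delta_kB|^2-1\big).
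$$
By the Breuer--Major theorem \cite{BM}, $TR_n/\sqrt n$ converges in law to a non-degenerate centred Gaussian variable. Hence $\bp(R_n\le0)\to1/2$. On this event $|\te+R_n|=|\te_++R_n|+(\te_+-\te)$, so every minimizer of $|\widetilde Q_n|$ lies within $o_{\bp}(1)$ of $\te_+\ne\te_0$.
\end{remark}

\end{document}
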